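# The Simulation Cost of Convex Discrete Optimization with Biased Gradient Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an $L^\natural$-convex function on $\{1,\dots,N\}^d$ when one simulation run estimates the differences between a decision and all of its neighbors. The estimates are noisy, arbitrarily correlated, and biased by up to a fixed fraction of the true differences. Stochastic steepest descent solves this problem by paying separately for each of about $N$ steps. We show that the whole problem costs little more than one step. For a fixed bias ratio, noise level and Lipschitz constant, $O(N^2\epsilon^{-2}(d\log N+\log(1/\delta)))$ expected runs yield an $\epsilon$-optimal decision with probability $1-\delta$. We prove a lower bound that matches up to the factor $\log N$. With an indifference zone $c$, the cost falls to $O(c^{-2}(d\log N+\log(1/\delta)))$, whereas the previous bound was linear in $N$. For both guarantees we also determine the coefficient of $\log(1/\delta)$ up to absolute constants. The main algorithm maintains weights on candidate optimal solutions and simulates at a stationary distribution of the moves that they propose.

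*Key words:* discrete optimization via simulation, $L^\natural$-convexity, biased gradient estimators, simulation costs, multiplicative weights

## 1. Introduction

Staffing levels, inventories and equipment allocations are integer decisions whose performance often has to be evaluated by simulation. In some systems, a run at one decision can also estimate the effect of small changes to that decision at little extra cost. Bike-sharing systems are an example (Jian 2017). Such estimates are usually biased, because a changed decision would have produced a different sample path. They are also correlated, because they come from the same run.

Zhang, Zheng, and Lavaei (2022), hereafter ZZL, formalized this situation for $L^\natural$-convex objectives. In their model, a run at $x$ estimates $f(y)-f(x)$ for every neighbor $y$, with a bias of at most $a|f(y)-f(x)|$ for some $a<1$. This bias preserves the sign of each difference, so descent remains possible. It does not preserve the sign of a sum of differences, on which the usual subgradient and cutting-plane arguments rely. ZZL therefore use steepest descent. It takes on the order of $N$ steps, each requiring estimates accurate to about $\epsilon/N$, so its cost bound grows like $N^3/\epsilon^2$.

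This leads to a natural question: *does bias force an algorithm to pay for the steps of a descent path one at a time?* We show that it does not. Up to a factor $\log N$, finding a good decision from scratch costs no more than estimating all the differences at a single point to accuracy $\epsilon/N$.

### 1.1. Main Results and Contributions

We consider the probability of good selection (PGS) guarantee and the probability of correct selection with indifference zone (PCS-IZ) guarantee. Table 1 summarizes the results.

**Table 1.** Orders of the expected number of runs, for a fixed bias ratio, noise level and Lipschitz constant. Logarithmic factors are omitted in the first row only.

| | PGS | PCS-IZ |
|---|---|---|
| Steepest descent (ZZL) | $N^3\epsilon^{-2}(d+\log\frac1\delta)$ | $Nc^{-2}(d+\log\frac1\delta)$ |
| Upper bounds (Theorems 3 and 4) | $N^2\epsilon^{-2}(d\log N+\log\frac1\delta)$ | $c^{-2}(d\log N+\log\frac1\delta)$ |
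| Lower bounds (Theorem 5) | $N^2\epsilon^{-2}(d+\log\frac1\delta)$ | $c^{-2}\log\frac1\delta$ |

The first row includes a correction. ZZL's Theorem 7 is stated without any dependence on $d$. Its proof needs confidence intervals that hold simultaneously for up to $2^{d+1}$ neighbors, and a union bound replaces $\log(1/\delta)$ by $d+\log(1/\delta)$. Our lower bound shows that a term linear in $d$ is unavoidable for PGS. The asymptotic statement of ZZL as $\delta\to0$ is unaffected.

We also determine the effect of the bias ratio in two regimes. Let $\sigma^2$ be the noise parameter. As $\delta\to0$, the optimal coefficients of $\log(1/\delta)$ are

$$
\Theta\left(\frac{\sigma^2N^2}{(1-a)^2\epsilon^2}\right)\ \text{for PGS},\qquad
\Theta\left(\frac{\sigma^2}{(1-a)^2c^2}\right)\ \text{for PCS-IZ}.
$$

Each improves the coefficient of ZZL by a factor $N/(1-a)$. For fixed $\delta$, small $\epsilon$ and $d\ge N/(1-a)$, the PGS cost is $\sigma^2dN^2(1-a)^{-2}\epsilon^{-2}$ up to logarithmic factors.

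These results concern simulation cost. Our algorithms use $N^{O(d)}$ memory and arithmetic operations per iteration, compared with $O(2^d)$ for the first-order algorithm of ZZL.

### 1.2. Literature Review

To our knowledge, the bounds of ZZL are the best available for their biased first-order model. Even when $a=0$, the standard analysis of the projected subgradient method with one run per iteration gives order $d^2N^2/\epsilon^2$ runs, so our bound is an improvement in the unbiased case as well. Biased gradients in continuous optimization are studied by Eckman and Henderson (2020) and Ajalloeian and Stich (2020).

Most related work uses unbiased function values. This includes Ito (2019), Zhang et al. (2020, 2021), and the literature on bandit convex optimization; see Bakhtiari et al. (2026). Such methods can be cheaper than ours when $N$ is large relative to $d$ and accurate function values are available. Our lower bound allows function values too, and shows that in high dimension they save at most a logarithmic factor. Optimization from noiseless comparisons is studied by Cohen-Addad et al. (2025) and Fox and Woodruff (2026).

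Murota (2003) is the standard reference on $L^\natural$-convexity, and Kolmogorov and Shioura (2009) analyze the number of steepest descent steps. Our Lemma 1 is a form of the parallelogram inequality of Moriguchi et al. (2020), and we claim no novelty for it.

Our algorithms draw on several other ideas. Multiplicative weights on candidate targets are used for noisy search in graphs by Emamjomeh-Zadeh et al. (2016). Their oracle usually names an edge on a shortest path to the target, whereas identifying even one useful direction can consume nearly our entire budget. Playing a stationary distribution of a mixture of transformations comes from swap-regret minimization (Blum and Mansour 2007, Gordon et al. 2008). Our random batch sizes resemble randomized multilevel estimation (Rhee and Glynn 2015), and Theorem 2 uses the guess-and-verify scheme of Karnin (2016). The main new ingredient is an asymmetric weight update that makes the stationarity argument robust to relative bias.

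### 1.3. Notation

Let $[N]=\{1,\dots,N\}$, and let $e_S$ be the indicator vector of $S\subseteq[d]$. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Vectors are rounded componentwise. Logarithms are natural unless a base is given. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants in all formal statements.

## 2. Model and Framework

The feasible set is $\mathcal X=[N]^d$, with $N\ge2$. Let $x^*$ be a minimizer of $f:\mathcal X\to\mathbb R$, and define

$$
g(x)=f(x)-f(x^*),\qquad \Delta(x,y)=f(y)-f(x),\qquad \mathcal N_x=\{x\pm e_S:S\subseteq[d]\}\cap\mathcal X .
$$

The following assumptions are those of ZZL's first-order model. The constants $L>0$, $\sigma>0$ and $a\in[0,1)$ are known.

**Assumption 1.** The function $f$ is $L^\natural$-convex, that is,
$$
f(x)+f(y)\ge f(\lceil(x+y)/2\rceil)+f(\lfloor(x+y)/2\rfloor)\qquad\text{for all }x,y\in\mathcal X .
$$
Moreover, $|\Delta(x,y)|\le L$ whenever $\|x-y\|_\infty\le1$.

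**Assumption 2.** A run at $x$ returns a random vector $(H_x(y))_{y\in\mathcal N_x}$. The mean $h(x,y)$ of $H_x(y)$ satisfies
$$
|h(x,y)-\Delta(x,y)|\le a|\Delta(x,y)|,
$$
and $H_x(y)-h(x,y)$ is sub-Gaussian with parameter $\sigma^2$. Different runs use independent randomness. The entries within one run may have any joint distribution.

Throughout, we put
$$
b=1-a,\qquad n=2(N-1).
$$
A *batch of size $m$* consists of $m$ fresh runs at one point, and $\hat H_x(y)$ denotes their average. Our upper bounds use only two consequences of Assumption 2:

$$
h\text{ has the sign of }\Delta,\qquad b|\Delta|\le|h|\le2|\Delta|, \tag{1}
$$

$$
\mathbb P\big[\pm(\hat H_x(y)-h(x,y))\ge t\big]\le \exp\big(-mt^2/(2\sigma^2)\big)\qquad(t>0). \tag{2}
$$

### 2.1. Optimality Guarantees and Simulation Costs

An algorithm chooses its runs sequentially, possibly at random, stops almost surely, and returns $\hat x\in\mathcal X$.

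- The **$(\epsilon,\delta)$-PGS guarantee** requires $\mathbb P[g(\hat x)\le\epsilon]\ge1-\delta$ for every model satisfying Assumptions 1 and 2.
- The **$(c,\delta)$-PCS-IZ guarantee** requires $\mathbb P[\hat x=x^*]\ge1-\delta$ for every such model in which $g(x)\ge c$ for all $x\ne x^*$.

Let $T_{\rm PGS}(\epsilon,\delta)$ and $T_{\rm IZ}(c,\delta)$ be the infima, over algorithms with these guarantees, of the worst-case expected number of runs. ZZL charge $\gamma$ units per run, which multiplies our upper bounds by $\gamma$.

We assume $0<\delta\le1/8$. We also assume $0<\epsilon\le(N-1)L$ and $0<c\le L$, since otherwise the problems are trivial.

### 2.2. Level Steps of Discrete Convex Functions

Let $\mathcal K=\{\pm1,\dots,\pm(N-1)\}$, so that $|\mathcal K|=n$. For $x,z\in\mathcal X$ and $k\in\mathcal K$, the *$k$-th level step from $x$ toward $z$* leads to

$$
y_k(x,z)=\begin{cases}x+e_{\{i:\,z_i-x_i\ge k\}},&k>0,\\ x-e_{\{i:\,z_i-x_i\le k\}},&k<0.\end{cases}
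$$

These points belong to $\mathcal N_x$, and $\sum_k(y_k(x,z)-x)=z-x$.

**Lemma 1.** *Under Assumption 1, the following hold for every $x\in\mathcal X$.*

*(i) $\sum_{k\in\mathcal K}\Delta(x,y_k(x,x^*))\le-g(x)$.*

*(ii) $\Delta(x,y_k(x,x^*))\le0$ for every $k$. With an indifference zone $c$, this difference is at most $-c$ whenever $y_k(x,x^*)\ne x$.*

The proof is in EC.1. Part (ii) says that the sum in (i) involves no cancellation, so relative bias can change it only by a bounded factor.

We also use the piecewise Lovász extension

$$
\tilde f(\bar x)=\int_0^1 f(\lfloor\bar x+\omega\mathbf 1\rfloor)\,d\omega,\qquad \bar x\in[1,N]^d. \tag{3}
$$

Under Assumption 1 it is convex and agrees with $f$ on $\mathcal X$ (Murota 2003, Chapter 7; ZZL, Theorem 3).

## 3. Algorithms and Simulation Costs in High Dimension

We begin with a simple algorithm that is nearly optimal when $d$ is large. Steepest descent pays a factor $d$ at every step to search exponentially many directions. By Lemma 1, the single unknown vector $x^*$ supplies a short list containing a good direction at every point. What is learned about $x^*$ at one point can therefore be reused at the next. Algorithm 1 stores this information in weights.

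**Algorithm 1. Weighted descent for the PGS guarantee**

*Input:* $\epsilon,\delta$.

1. Choose any $x\in\mathcal X$. Set $E=\lceil\log_2(nL/\epsilon)\rceil$, $\delta'=\delta/(2E)$ and
$$R=\big\lceil3\big(d\log N+16n/b+\log(1/\delta')\big)\big\rceil.$$
2. For each epoch $e=0,\dots,E-1$, set $G=2^{-e}nL$, $\tau=bG/(4n)$ and $w\equiv1$ on $\mathcal X$. Then repeat the following $R$ times.
   - (a) Draw $Z\in\mathcal X$ with probability proportional to $w(Z)$.
   - (b) Take a batch of size $\lceil8\sigma^2\tau^{-2}\log(4nR/\delta')\rceil$ at $x$.
   - (c) Mark each $z\in\mathcal X$ with $\min_k\hat H_x(y_k(x,z))\le-\tau$, and multiply its weight by $3/2$.
   - (d) If $Z$ is marked, replace $x$ by a point $y_k(x,Z)$ attaining this minimum.
3. Return $x$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies the $(\epsilon,\delta)$-PGS guarantee. Its number of runs is*

$$
O\left[\left(d\log N+\frac Nb+\log\frac E\delta\right)\left(\frac{\sigma^2N^2}{b^2\epsilon^2}\log\frac{NRE}{\delta}+E\right)\right].
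$$

The proof is in EC.2.1. Running Algorithm 1 at constant confidence and then checking its answer gives the following asymptotic bounds.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$
\limsup_{\delta\to0}\frac{T_{\rm PGS}(\epsilon,\delta)}{\log(1/\delta)}=O\left(\frac{\sigma^2N^2}{b^2\epsilon^2}\right),\qquad
\limsup_{\delta\to0}\frac{T_{\rm IZ}(c,\delta)}{\log(1/\delta)}=O\left(\frac{\sigma^2}{b^2c^2}\right).
$$

The proof is in EC.2.2.

## 4. Algorithms and Simulation Costs in the General Case

Algorithm 1 still follows a path, and its bound contains a term cubic in $N$. We now remove this term.

Each candidate $z$ proposes a Markov kernel $Q_z$ of moves toward itself. We mix these kernels according to the weights and simulate at a stationary distribution of the mixture. In stationarity, the expected ascent of $f$ equals its expected descent. Bias can disturb this balance by a factor of at most $2/b$. If ascents are penalized sufficiently more than descents are rewarded, the total weight therefore grows only through noise. The heavier penalty does not hurt $x^*$, which by Lemma 1(ii) never proposes an ascent.

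**Definition 1.** A *descent family* consists of known Markov kernels $(Q_z)_{z\in\mathcal X}$, with $Q_z(x,\cdot)$ supported on $\mathcal N_x$, such that $\Delta(x,y)\le0$ whenever $Q_{x^*}(x,y)>0$. Its *drift* is
$$
\rho(x)=-\sum_yQ_{x^*}(x,y)\Delta(x,y)\ge0 .
$$

The update needs estimates of $h^+$ and $h^-$. We obtain them by testing against a random threshold. Large thresholds need small batches and are chosen often, while small thresholds are chosen rarely.

**Algorithm 2. Stationary sampling with asymmetric weights**

*Input:* a descent family, a drift target $\eta\in(0,L]$, and $\delta$.

1. Set $\lambda=b/96$, $\tau_0=b^2\eta/2304$ and $\tau_j=2^j\tau_0$. Let $J$ be the least index with $\tau_J\ge L$. Set
$$
\Lambda=\sum_{j=0}^J\tau_j,\qquad D=d\log N+2\log(2/\delta),\qquad R=\lceil\Lambda D/\tau_0\rceil,\qquad w_1\equiv1 .
$$
2. For $t=1,\dots,R$, do the following.
   - (a) Normalize $w_t$ to a probability distribution $\mu_t$. Compute a stationary distribution $\pi_t$ of $\sum_z\mu_t(z)Q_z$.
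   - (b) Draw $x\sim\pi_t$. Independently, draw $j\in\{0,\dots,J\}$ with probability $\tau_j/\Lambda$.
   - (c) Take a batch of size $m_j=\lceil8\sigma^2\tau_j^{-2}(j+1)\log4\rceil$ at $x$. For $y\in\mathcal N_x$, put
   $$U(y)=\mathbf 1\{\hat H_x(y)\ge\tau_j\},\qquad V(y)=\mathbf 1\{\hat H_x(y)\le-\tau_j\}.$$
   - (d) For every $z\in\mathcal X$, set
   $$w_{t+1}(z)=w_t(z)\sum_yQ_z(x,y)\Big(1+\lambda V(y)-\tfrac12U(y)\Big).$$
3. Return the distribution $\bar\pi=R^{-1}\sum_t\pi_t$.

**Proposition 1.** *Under Assumptions 1 and 2, the output of Algorithm 2 satisfies $\sum_x\bar\pi(x)\rho(x)\le\eta$ with probability at least $1-\delta$. Its expected number of runs is*

$$
O\left[\left(\frac{\sigma^2}{b^4\eta^2}+\frac L{b^2\eta}\right)\left(d\log N+\log\frac1\delta\right)\right].
$$

The proof is in EC.3.1. To obtain a PGS solution, we convert $\bar\pi$ into a single decision. This step also uses only the biased differences.

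**Algorithm 3. Stationary sampling and rounding for the PGS guarantee**

*Input:* $\epsilon,\delta$.

1. Let $Q_z(x,\cdot)$ be the law of $y_k(x,z)$ for uniform $k\in\mathcal K$. Run Algorithm 2 with $\eta=\epsilon/(8n)$ and failure probability $\delta/2$.
2. Let $\bar x$ be the mean of $\bar\pi$, and let $q$ be the law of $\lfloor\bar x+\omega\mathbf 1\rfloor$ for uniform $\omega\in[0,1)$.
3. For $r=1,2,\dots$, draw $x\sim q$ and take a batch at $x$ of size
$$\big\lceil32\sigma^2(b\epsilon)^{-2}\log\big(2^{r+2}(d+1)/\delta\big)\big\rceil .$$
Return $x$ if $q\{y:\hat H_x(y)\le-b\epsilon/4\}\le1/2$.

The support of $q$ is a chain of at most $d+1$ vertices of a unit cube. Any two of them are neighbors, so step 3 is well defined. The next theorem is our main result.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 3 satisfies the $(\epsilon,\delta)$-PGS guarantee, and*

$$
T_{\rm PGS}(\epsilon,\delta)=O\left[\left(\frac{\sigma^2N^2}{b^4\epsilon^2}+\frac{LN}{b^2\epsilon}\right)\left(d\log N+\log\frac1\delta\right)\right].
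$$

The term containing $L$ is dominated whenever $L\epsilon\le\sigma^2N$. With an indifference zone, a different descent family gives a bound that is logarithmic in $N$.

**Theorem 4.** *Under Assumptions 1 and 2,*

$$
T_{\rm IZ}(c,\delta)=O\left[\left(\frac{\sigma^2}{b^4c^2}+\frac L{b^2c}\right)\left(d\log N+\log\frac1\delta\right)\right].
$$

The proofs of Theorems 3 and 4 are in EC.3.2 and EC.3.3.

## 5. Lower Bounds on Expected Simulation Cost

Our algorithms never estimate $f(x)$ itself, although ZZL's model permits this. We prove the lower bounds with that additional information available.

**Theorem 5.** *Suppose that each run also reports $f(x)$ with independent centered Gaussian noise of variance $\sigma_F^2$, where $\sigma_F=\infty$ means that no value is reported. If $\epsilon\le(N-1)L/16$, then*

$$
T_{\rm PGS}(\epsilon,\delta)\ge\frac{d+\log(1/\delta)}{2048\,\epsilon^2}\left(\frac{b^2}{\sigma^2(N-1)^2}+\frac1{d\sigma_F^2}\right)^{-1}.
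$$

*If $c\le L/2$, then*

$$
T_{\rm IZ}(c,\delta)\ge\frac{\log(1/\delta)}{12c^2}\left(\frac{b^2}{\sigma^2}+\frac1{\sigma_F^2}\right)^{-1}.
$$

The proof is in EC.4. For $\sigma_F=\infty$, these bounds match Theorem 2 up to absolute constants. If $a$ is fixed and $L\epsilon\le\sigma^2N$, the first bound matches Theorem 3 up to the factor $\log N$. If $\delta$ is fixed, $d\ge N/b$ and $\epsilon\le\sigma N/b$, it matches Theorem 1 up to logarithmic factors, uniformly in $a$. The three PGS conclusions remain valid with function values whenever $d\sigma_F^2\ge\sigma^2N^2/b^2$.

## 6. Conclusion

For a fixed bias ratio and sufficiently high precision, we have determined the cost of good selection from biased neighboring differences up to a factor $\log N$. The same upper and lower bounds apply to unbiased differences. Hence a fixed relative bias does not change the polynomial dependence of the cost on the dimension, the scale or the precision.

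Several questions remain open. We do not know whether the factor $\log N$ is necessary, whether $(1-a)^{-4}$ in Theorem 3 can always be replaced by $(1-a)^{-2}$, or how the PCS-IZ cost depends on $d$. We also do not know whether these simulation costs can be attained with polynomially many arithmetic operations.

# Supplementary Material: Proofs

## EC.1. Proof of Lemma 1

Put $s_k=y_k(x,x^*)-x$. For $A\subseteq\mathcal K$, define
$$
\Psi(A)=f\Big(x+\sum_{k\in A}s_k\Big).
$$
Each coordinate of the argument lies between the corresponding coordinates of $x$ and $x^*$, so the argument is feasible.

Two steps of the same sign have nested supports, and two steps of opposite signs have disjoint supports. Hence any two distinct indices can be labeled $j,k$ so that $s_j-s_k\in\{0,1\}^d$. For an integer point $p$, the midpoint of $p$ and $p+s_j+s_k$ then rounds up to $p+s_j$ and down to $p+s_k$. Assumption 1 gives
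$$
\Psi(A)+\Psi(A\cup\{j,k\})\ge\Psi(A\cup\{j\})+\Psi(A\cup\{k\})\qquad(j,k\notin A).
$$
Thus the increment $\Psi(A\cup\{k\})-\Psi(A)$ is nondecreasing in $A\subseteq\mathcal K\setminus\{k\}$. At $A=\emptyset$ it equals $\Delta(x,x+s_k)$.

Adding the indices one at a time yields
$$
\sum_k\Delta(x,x+s_k)\le\Psi(\mathcal K)-\Psi(\emptyset)=-g(x),
$$
which is (i). Taking $A=\mathcal K\setminus\{k\}$ yields $\Delta(x,x+s_k)\le-g(x^*-s_k)$, which gives both claims in (ii). ∎

## EC.2. Proofs in Section 3

### EC.2.1. Proof of Theorem 1

Initially $g(x)\le nL$. Condition on the history before an epoch, and suppose that the epoch starts with $g(x)\le G$. We show that it ends with $g(x)\le G/2$, except with probability $2\delta'$.

*Accuracy.* Let $\mathcal A$ be the event that, in every iteration of the epoch, the estimates at the points $y_k(x,x^*)$ and $y_k(x,Z)$, $k\in\mathcal K$, have error at most $\tau/2$. These at most $2n$ points are determined before the batch is taken. By (2), each estimate fails with probability at most $\delta'/(2nR)$. Hence $\mathbb P[\mathcal A]\ge1-\delta'$.

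On $\mathcal A$, every move has $h\le-\tau/2$, and so decreases $f$ by at least $\tau/4$. The number $M$ of moves in the epoch is therefore at most $4G/\tau=16n/b$.

*Total weight.* Let $W_t$ be the total weight, and $M_t$ the number of moves, after $t$ iterations. Given the past, $Z$ is independent of the current batch. Condition also on that batch, and let $p$ be the marked fraction of the weight before the update. The total weight is multiplied by $1+p/2$, and a move occurs with probability $p$. Since $(1+p/2)(1-p/2)\le1$, the process $W_t2^{-M_t}$ is a supermartingale starting at $N^d$. By Markov's inequality, with probability at least $1-\delta'$,

$$
W_R\le2^MN^d/\delta'. \tag{4}
$$

*Weight of the minimizer.* Suppose that $\mathcal A$ and (4) hold but the final gap exceeds $G/2$. Since $f$ never increases, $g(x)>G/2$ throughout the epoch. By Lemma 1(i) and (1), in every iteration some $k$ satisfies
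$$
h(x,y_k(x,x^*))\le-bG/(2n)=-2\tau .
$$
So $x^*$ is always marked, and $W_R\ge(3/2)^R$. Then (4) implies
$$
R\log(3/2)\le d\log N+16n/b+\log(1/\delta')\le R/3,
$$
which is false.

A union bound over the epochs gives $g(\hat x)\le2^{-E}nL\le\epsilon$ with probability at least $1-\delta$. The values of $G$ halve, and the last one exceeds $\epsilon$. Thus $\sum_e\tau^{-2}=O(N^2b^{-2}\epsilon^{-2})$, and summing the batch sizes gives the cost bound. ∎

### EC.2.2. Proof of Theorem 2

Set $\beta=b\epsilon/(3n)$ for PGS and $\beta=bc/4$ for PCS-IZ. In trial $r=1,2,\dots$, run Algorithm 1 with precision $\beta/2$ and failure probability $1/8$. At its output $x$, take a batch of size
$$
\big\lceil2\sigma^2\beta^{-2}\log(2^{d+r+2}/\delta)\big\rceil .
$$
Return $x$ if $\hat H_x(y)\ge-2\beta$ for all $y\in\mathcal N_x$.

Since $|\mathcal N_x|\le2^{d+1}$, all errors in this batch are at most $\beta$, except with probability $2^{-r}\delta$. If such an accurate batch accepts $x$, then $\Delta(x,y)\ge-3\beta/b$ for every neighbor $y$. Lemma 1(i) then gives $g(x)\le\epsilon$ in the PGS case, and Lemma 1(ii) gives $x=x^*$ in the PCS-IZ case. The total failure probability is at most $\delta$.

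If $g(x)\le\beta/2$, then $h(x,y)\ge-\beta$ for every neighbor, so an accurate batch accepts. Each trial therefore stops with conditional probability at least $3/4$. The expected cost is at most $\frac83\sigma^2\beta^{-2}\log(1/\delta)$ plus a quantity that depends on neither $\delta$ nor the model. ∎

## EC.3. Proofs in Section 4

### EC.3.1. Proof of Proposition 1

We first show that the random threshold tests estimate $h^+$ and $h^-$ up to constant factors and a small additive error.

**Lemma EC.1.** *Fix $x$ and $y\in\mathcal N_x$, and write $h=h(x,y)$. With expectations over the index $j$ and the batch in Algorithm 2,*

$$
\frac{h^+-2\tau_0}{6}\le\Lambda\,\mathbb E\,U(y)\le4h^++\frac{\tau_0}2,\qquad
\frac{h^--2\tau_0}{6}\le\Lambda\,\mathbb E\,V(y)\le4h^-+\frac{\tau_0}2 .
$$

*Proof.* By symmetry it suffices to treat $U$. We have
$$
\Lambda\,\mathbb E\,U(y)=\sum_j\tau_j\,\mathbb P[\hat H_x(y)\ge\tau_j\mid j].
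$$
By (2), given $j$, an error of at least $\tau_j/2$ in a specified direction has probability at most $4^{-j-1}$.

For the upper bound, the indices with $\tau_j<2h^+$ contribute at most $4h^+$. The remaining indices contribute at most $\sum_j\tau_j4^{-j-1}\le\tau_0/2$.

The lower bound is trivial unless $h\ge2\tau_0$. In that case, take the largest $j\le J$ with $2\tau_j\le h$. Then $\tau_j\ge h/4$. For $j<J$ this follows from maximality, and for $j=J$ it follows from $h\le2L\le2\tau_J$. This index alone contributes at least $\frac34\tau_j\ge h/6$. ∎

*Proof of Proposition 1.* Write $\mathbb E_t$ for expectation conditional on the history before iteration $t$. Put
$$
W_t=\sum_zw_t(z),\qquad \rho_t=\sum_x\pi_t(x)\rho(x).
$$
Both are determined by that history. All weights remain positive.

**Step 1: the total weight grows slowly.** Consider the probability distribution on pairs
$$
\nu(x,y)=\pi_t(x)\sum_z\mu_t(z)Q_z(x,y).
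$$
By stationarity, both marginals of $\nu$ equal $\pi_t$. Hence $\Delta$ has mean zero under $\nu$, so $\Delta^+$ and $\Delta^-$ have a common mean $s$. By (1), the mean of $h^+$ is at least $bs$ and the mean of $h^-$ is at most $2s$. Lemma EC.1 gives

$$
\Lambda\left(\mathbb E_t\frac{W_{t+1}}{W_t}-1\right)\le\lambda\left(8s+\frac{\tau_0}2\right)-\frac{bs-2\tau_0}{12}\le\frac{\tau_0}4 .
$$

The terms in $s$ cancel because $\lambda=b/96$. Only linearity of expectation was used across the entries $y$, so their correlation plays no role.

It follows that $\mathbb E\,W_{R+1}\le N^d\exp(R\tau_0/(4\Lambda))$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\log W_{R+1}\le d\log N+\frac{R\tau_0}{4\Lambda}+\log\frac2\delta . \tag{5}
$$

**Step 2: the minimizer gains weight in proportion to its drift.** The quantity $1+\lambda V(y)-U(y)/2$ takes one of the values $1+\lambda$, $1$ and $1/2$. Jensen's inequality and $(1+\lambda)^{-1}\le1-\lambda/2$ give

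$$
\frac{w_t(x^*)}{w_{t+1}(x^*)}\le\sum_yQ_{x^*}(x,y)\Big(1-\frac\lambda2V(y)+U(y)\Big).
$$

On the support of $Q_{x^*}(x,\cdot)$ we have $h^+=0$ and $h^-\ge-b\Delta$. Lemma EC.1 therefore yields

$$
\Lambda\left(\mathbb E_t\frac{w_t(x^*)}{w_{t+1}(x^*)}-1\right)\le-\frac{\lambda(b\rho_t-2\tau_0)}{12}+\frac{\tau_0}2\le\frac{3\tau_0}4-\frac{b^2\rho_t}{1152}.
$$

Since $1+u\le e^u$, the process
$$
\frac1{w_{t+1}(x^*)}\exp\left[\frac1\Lambda\sum_{i=1}^t\left(\frac{b^2\rho_i}{1152}-\frac{3\tau_0}4\right)\right]
$$
is a nonnegative supermartingale with initial value one. With probability at least $1-\delta/2$,

$$
\log w_{R+1}(x^*)\ge\frac{b^2}{1152\Lambda}\sum_{t=1}^R\rho_t-\frac{3R\tau_0}{4\Lambda}-\log\frac2\delta . \tag{6}
$$

Combining (5) and (6) with $w_{R+1}(x^*)\le W_{R+1}$ gives

$$
\sum_x\bar\pi(x)\rho(x)=\frac1R\sum_t\rho_t\le\frac{1152}{b^2}\left(\tau_0+\frac{\Lambda D}R\right)\le\frac{2304\,\tau_0}{b^2}=\eta .
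$$

**Step 3: the cost.** Since $\sum_{j\ge0}(j+1)2^{-j}=4$, the expected batch size is
$$
\sum_j\frac{\tau_j}\Lambda m_j\le1+\frac{45\sigma^2}{\Lambda\tau_0}.
$$
We have $\tau_0\le\Lambda\le4L$ and $D\ge1$, so $R\le2\Lambda D/\tau_0$. The expected number of runs is at most
$$
\frac{8LD}{\tau_0}+\frac{90\sigma^2D}{\tau_0^2},
$$
which has the stated order. ∎

### EC.3.2. Proof of Theorem 3

By Lemma 1, the kernels in Algorithm 3 form a descent family with $\rho(x)\ge g(x)/n$. Proposition 1 shows that, with probability at least $1-\delta/2$, the mean of $g$ under $\bar\pi$ is at most $\epsilon/8$. By (3) and convexity,
$$
\sum_yq(y)f(y)=\tilde f(\bar x)\le\sum_x\bar\pi(x)f(x).
$$
On that event, Markov's inequality gives

$$
q\{y:g(y)\le\epsilon/2\}\ge3/4. \tag{7}
$$

Call a trial in step 3 *accurate* if all its estimates on the support of $q$ have error less than $b\epsilon/4$. By (2), trial $r$ is inaccurate with conditional probability at most $2^{-r-1}\delta$. These probabilities sum to $\delta/2$.

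Suppose that (7) holds and an accurate trial draws $x$ with $g(x)>\epsilon$. Every $y$ in the support of $q$ with $g(y)\le\epsilon/2$ has $h(x,y)\le-b\epsilon/2$, and hence $\hat H_x(y)\le-b\epsilon/4$. By (7), $x$ is rejected. This proves the PGS guarantee.

We bound the cost without assuming (7). In an accurate trial, $\hat H_x(y)\le-b\epsilon/4$ implies $f(y)<f(x)$. Such a trial therefore accepts whenever $f(x)$ is at most the lower median of $f$ under $q$, which has probability at least $1/2$. Each trial thus stops with conditional probability at least $3/8$. The expected cost of step 3 is
$$
O\big(1+\sigma^2(b\epsilon)^{-2}\log(2d/\delta)\big).
$$
This is dominated by the bound of Proposition 1 with $\eta=\epsilon/(8n)$. ∎

### EC.3.3. Proof of Theorem 4

Let $Q_z$ move from $x$ to $y_1(x,z)$ if that point differs from $x$, and to $y_{-1}(x,z)$ otherwise. It stays at $x$ only when $x=z$. By Lemma 1(ii), this is a descent family with $\rho(x)\ge c$ for every $x\ne x^*$.

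Run Algorithm 2 with $\eta=c/3$, and return a point of largest $\bar\pi$-probability. By Proposition 1, with probability at least $1-\delta$ we have $c(1-\bar\pi(x^*))\le c/3$. Then $\bar\pi(x^*)\ge2/3$, so the output is $x^*$. The cost bound follows from the same proposition. ∎

## EC.4. Proof of Theorem 5

We use Lemma 1 of Kaufmann et al. (2016). Suppose that two models have mutually absolutely continuous run distributions $P_x$ and $P'_x$. Let $C_x$ be the number of runs made at $x$, and let $\mathcal E$ be an event determined when the algorithm stops. Then

$$
\sum_x\mathbb E[C_x]\,\mathrm{KL}(P_x,P'_x)\ge\mathrm{kl}(\mathbb P[\mathcal E],\mathbb P'[\mathcal E]), \tag{8}
$$

where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality gives $\mathrm{kl}(p,p')\ge2(p-p')^2$. If $p\ge1/2$ and $p'\le\delta\le1/8$, we also have

$$
\mathrm{kl}(p,p')\ge p\log(1/p')-\log2\ge\tfrac16\log(1/\delta). \tag{9}
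$$

**Step 1: the PGS models.** We use the standard hypercube of linear objectives. Put $\kappa=16\epsilon/(d(N-1))$. For $\theta\in\{-1,1\}^d\cup\{0\}$, define

$$
f_\theta(x)=\kappa\sum_i\theta_i\Big(x_i-\frac{N+1}2\Big),\qquad H_x(y)=\langle b\kappa\theta+\zeta,\,y-x\rangle,
$$

where $\zeta$ is centered Gaussian with covariance $\sigma^2/d$ times the identity, drawn afresh in each run. The function $f_\theta$ is linear, with Lipschitz constant at most $\kappa d\le L$. Each $H_x(y)$ is Gaussian with mean $b\Delta(x,y)$ and variance at most $\sigma^2$. So Assumptions 1 and 2 hold.

We may reveal the entire vector $b\kappa\theta+\zeta$ to the algorithm. Let $T$ be the worst-case expected cost of an $(\epsilon,\delta)$-PGS algorithm, and set

$$
I=\epsilon^2\left(\frac{b^2}{\sigma^2(N-1)^2}+\frac1{d\sigma_F^2}\right).
$$

**Step 2: the dimension term.** Put $\hat\theta_i=1$ if $\hat x_i\le(N+1)/2$, and $\hat\theta_i=-1$ otherwise. Under $\theta\in\{-1,1\}^d$, each coordinate with $\hat\theta_i\ne\theta_i$ contributes at least $\kappa(N-1)/2=8\epsilon/d$ to the gap. The expected fraction of such coordinates is therefore at most $1/8+\delta\le1/4$.

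By averaging, there are sign vectors $\theta,\theta'$ differing only in some coordinate $i$ whose error probabilities in that coordinate sum to at most $1/2$. The probabilities of the event $\{\hat\theta_i=\theta_i\}$ under these two models differ by at least $1/2$. The divergence of one run is at most

$$
\frac{2b^2\kappa^2d}{\sigma^2}+\frac{\kappa^2(N-1)^2}{2\sigma_F^2}\le\frac{512I}d .
$$

Inequality (8) and Pinsker's inequality give $T\ge d/(1024I)$.

**Step 3: the confidence term.** For every $x$ and every sign vector $\theta$, the gaps of $x$ under $f_\theta$ and $f_{-\theta}$ sum to $16\epsilon$. So for at least one of these two objectives, the event that $\hat x$ is not $\epsilon$-optimal has probability at least $1/2$ under the zero model. Under the model of that objective, the same event has probability at most $\delta$.

The divergence from the zero model is the same for $\theta$ and $-\theta$. Thus (8) and (9) give, for every sign vector $\theta$,

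$$
\sum_x\mathbb E_0[C_x]\left(\frac{b^2\kappa^2d^2}{2\sigma^2}+\frac{f_\theta(x)^2}{2\sigma_F^2}\right)\ge\frac16\log\frac1\delta .
$$

The average of $f_\theta(x)^2$ over sign vectors is at most $\kappa^2d(N-1)^2/4=64\epsilon^2/d$. The average of the expression in parentheses is therefore at most $128I$, and $T\ge\log(1/\delta)/(768I)$. Averaging this bound with that of Step 2 proves the PGS statement.

**Step 4: the indifference zone.** For $j=1,2$, let
$$
f^{(j)}(x)=c|x_1-j|+c\max_{i\ge2}x_i,
$$
omitting the maximum when $d=1$. Both terms are $L^\natural$-convex (Murota 2003). Each function has Lipschitz constant at most $2c\le L$, indifference zone $c$, and minimizer $(j,1,\dots,1)$.

Let $\Delta_j$ denote the differences of $f^{(j)}$. Since $|f^{(1)}-f^{(2)}|\le c$, the function $\psi=(\Delta_1-\Delta_2)/(2c)$ takes values in $[-1,1]$. In model $j$, set
$$
H_x(y)=b\Delta_j(x,y)+\zeta\,\psi(x,y),
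$$
where $\zeta$ is now a centered scalar Gaussian with variance $\sigma^2$. Assumption 2 holds.

The two distributions of $H_x$ differ only by a shift of $2bc$ in $\zeta$. Hence the divergence of one run is at most $2b^2c^2/\sigma^2+c^2/(2\sigma_F^2)$. Applying (8) and (9) to the event $\{\hat x_1=1\}$ proves the PCS-IZ statement. ∎
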